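# On the evaluation complexity of constrained nonlinear optimization in all admissible scalings at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the corrigendum to their 2014 paper, Cartis, Gould and Toint showed that $O(\epsilon^{-2})$ evaluations suffice to reach a scaled first-order critical point of a smooth constrained problem, or of its infeasibility, in a norm chosen beforehand. We remove the need to choose the norm. Consider a problem with $n$ variables and $m$ constraints, whose gradients have a known global Lipschitz constant $\Lambda$ in the Euclidean norm $|\cdot|$, and whose objective is bounded on the nearly feasible set. Given $L$ and $\kappa$, a randomized algorithm returns, with high probability, one point that passes their test simultaneously in every norm for which the gradients are $L$-Lipschitz and $L\|u\|^2\ge(\Lambda/\kappa)|u|^2$. It needs $O(nL\epsilon^{-2}+\epsilon^{-1})$ evaluations, plus a term that is independent of $\epsilon$ and polynomial in $n$, $m$ and $\log\kappa$. For inequality constraints, the criticality guarantee is also invariant under rescaling of each constraint. No constraint qualification is assumed. Only evaluations are counted, and the subproblems are nonconvex. Randomization is essential: with one equality constraint, fixed $\epsilon$ and $\log\kappa=O(n)$, every deterministic method needs $2^{\Omega(n)}$ evaluations in the worst case, even if it is given derivatives of all orders.

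**Keywords:** evaluation complexity, worst-case analysis, constrained nonlinear optimization, scaling, randomized algorithms.

## 1 Introduction

In [7] and its corrigendum [8], Cartis, Gould and Toint asked whether first-order critical points cost more to find with constraints than without. Their answer is that the unconstrained bound $O(\epsilon^{-2})$, now known to be optimal in high dimension [6], survives if the residuals are divided by the size of the multipliers. This stopping rule depends on a norm for the variables and on the units of the constraints, and [8] leaves these choices to whoever formulates the problem. Later bounds, such as [5, 11, 16], also fix the norm in advance. If the problem is well behaved only in some other, unknown norm, translating such a bound into that norm multiplies it by a power of the distortion $\kappa$ between the two. The purpose of this paper is to determine whether an algorithm can take over the choice.

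We show that a randomized algorithm can. Suppose that the gradients are globally Lipschitz and that the objective is bounded on the nearly feasible set. Then the power of $\kappa$ may be replaced by a factor $n$ and an additive term polynomial in $n$, $m$ and $\log\kappa$. Moreover, the point returned is approximately critical in all norms of distortion at most $\kappa$ at the same time (Theorem 2.8 and Corollary 2.9). We also show that no deterministic algorithm has such a bound. For one equality constraint, fixed tolerances and $\log\kappa=O(n)$, the randomized evaluation complexity is polynomial in $n$, while the deterministic one is exponential (Theorem 2.10).

The closest earlier work that we know is the multidimensional backtracking of Kunstner, Portella, Schmidt and Harvey [15]. It competes, up to a factor $\sqrt{2n}$, with the best diagonal preconditioner of an unconstrained strongly convex function; see also [10]. We borrow from [15] the principle that a failed step should produce a cutting plane. The cuts there come from convexity, and our main task is to produce them without it. Quasi-Newton methods with global bounds for nonconvex functions [13] assume Lipschitz Hessians and work in a fixed norm. Gaps between deterministic and randomized methods are known for nonsmooth problems [9, 14], whereas the one here concerns smooth functions and ordinary gradients.

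## 2 Complexity without a choice of scaling

### 2.1 Stopping criteria and scalings

We consider the problem

$$\text{minimize } f(x)\ \text{ such that }\ c_E(x)=0\ \text{ and }\ c_I(x)\ge0, \tag{2.1}$$

where $x\in\mathbb R^n$ and there are $m$ constraints $c_1,\dots,c_m$ in all. We write $c_0=f$ and $g=\nabla f$, and denote the Jacobian of the constraints by $J$. The violation is $c^-=(c_E,\min[c_I,0])$. An *evaluation* returns the exact values and gradients of $c_0,\dots,c_m$ at one point. The Euclidean, $\ell_1$ and $\ell_\infty$ norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. We reserve $\|\cdot\|$ for an arbitrary norm on the variables, and $\|\cdot\|_{\rm D}$ for its dual.

With the $\ell_\infty$ norm on the constraints, the goal set in [8] is a point $x$ for which either

$$|c^-(x)|_\infty\le\epsilon_p,\quad \frac{\|g(x)+J^T(x)y\|_{\rm D}}{1+|y|_1}\le\epsilon_d,\quad \frac{|\langle c(x),y\rangle|}{1+|y|_1}\le\epsilon_c,\quad y_I\le0 \tag{2.2}$$

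for some $y$, or

$$|c^-(x)|_\infty>\epsilon_p,\quad \|J^T(x)z\|_{\rm D}\le\epsilon_d,\quad |z|_1=1,\quad z_I\le0,\quad \langle c(x),z\rangle\ge\tfrac12|c^-(x)|_\infty \tag{2.3}$$

for some $z$. We have tightened the tests slightly by taking an absolute value in (2.2), and by using the full threshold $\epsilon_p$ and adding the last condition in (2.3).

We make the following assumption throughout.

**A1.** The functions $c_0,\dots,c_m$ are continuously differentiable on $\mathbb R^n$, and their gradients are Lipschitz continuous in the Euclidean norm with a known constant $\Lambda$.

Fix $\lambda\in(0,\Lambda]$ and let

$$\kappa:=\Lambda/\lambda\quad\text{and}\quad \mu:=2\lceil\log_2(16n^2\kappa)\rceil .$$

An *admissible scaling* is a norm $\|\cdot\|$ together with numbers $L_0,\dots,L_m$ such that

$$\|\nabla c_i(x+u)-\nabla c_i(x)\|_{\rm D}\le L_i\|u\|\quad\text{and}\quad L_i\|u\|^2\ge\lambda|u|^2 \tag{2.4}$$

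for all $x$, $u$ and $i$. Our bounds involve $\lambda$ and $\Lambda$ only through $\mu$, so both may be chosen very conservatively. For example, start from a problem whose Euclidean Lipschitz constants equal one. Apply a linear change of variables with singular values in $[1/\sigma,\sigma]$, and multiply each function by a factor in the same interval. The scaling that undoes these changes is admissible with $\Lambda=\sigma^3$ and $\lambda=\sigma^{-3}$.

In general there is no best scaling for an algorithm to search for. The gradient of $x_1x_2$ is 1-Lipschitz in the norm $(au_1^2+u_2^2/a)^{1/2}$ for every $a>0$. The union of the unit balls of these norms is $\{u:|u_1u_2|\le\frac12\}$, whose convex hull is the whole plane. We therefore learn a nonconvex description of the curvature.

### 2.2 Learning the curvature of a smooth function

Let $\varphi$ be one of the functions $c_i$. Its largest curvature along $u$ is measured by

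$$q(u):=\max\Big\{\lambda|u|^2,\ \sup_{z\in\mathbb R^n,\,h\ne0}\frac{|\langle\nabla\varphi(z+hu)-\nabla\varphi(z),u\rangle|}{|h|}\Big\}.$$

We have $q(hu)=h^2q(u)$ and $q(u)\le\Lambda|u|^2$. In addition,

$$q(u)\le L_i\|u\|^2\quad\text{for every admissible scaling.} \tag{2.5}$$

We estimate $q$ by

$$p(u):=\max\{\lambda|u|^2,\ Q(uu^T)^{1/2}\},$$

where $Q$ is a positive definite quadratic form on the symmetric $n\times n$ matrices, a space of dimension $\bar n=n(n+1)/2$. We call $Q$ *valid* if $p\le q$. The *initial form* $Q(U)=\lambda^2\operatorname{tr}(U^2)$ is valid.

A *cut* for $Q$ is a symmetric matrix $A$ such that

$$|\langle u,Au\rangle|\le q(u)\ \text{ for all }u,\qquad \langle v,Av\rangle\ge3n\,p(v)\ \text{ for some }v\ne0. \tag{2.6}$$

Given a cut, we replace $Q$ by

$$Q_+(U):=\frac{\bar n\,Q(U)+(\operatorname{tr}AU)^2}{\bar n+1}. \tag{2.7}$$

The volume argument of the ellipsoid method, used in a similar way in [15], limits the number of such updates.

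**Lemma 2.1.** Suppose that A1 holds, and that the initial form is updated repeatedly by (2.7), each time with a cut. Then all the resulting forms are valid, and there are fewer than $n^2\mu$ updates.

**Proof.** If $Q$ is valid, then $Q_+(uu^T)$ is a convex combination of two numbers not exceeding $q(u)^2$, so $Q_+$ is valid. Take determinants relative to the trace inner product. The rank-one update formula, the choice $U=vv^T$ and $\bar n\le n^2$ give

$$\frac{\det Q_+}{\det Q}=\Big(\frac{\bar n}{\bar n+1}\Big)^{\bar n}\Big(1+\frac1{\bar n}\max_{U\ne0}\frac{(\operatorname{tr}AU)^2}{Q(U)}\Big)\ge\frac{10}{e}>e.$$

The triangle inequality for $Q^{1/2}$, applied to the spectral decomposition of $U$, shows that a valid form satisfies $Q(U)\le n\Lambda^2\operatorname{tr}(U^2)$. Thus the determinant starts at $\lambda^{2\bar n}$ and never exceeds $(n\Lambda^2)^{\bar n}$. There are therefore at most $\bar n\ln(n\kappa^2)<n^2\mu$ updates. □

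It remains to find cuts. Up to sign, a Hessian with large curvature along $v$ would be one. But A1 provides no continuity of Hessians, and the error of a finite-difference estimate along $u$ may be of order $\kappa\, q(u)$. We must remove this error at a cost that is polynomial in $\log\kappa$.

Fix a valid $Q$ and put

$$S:=\{u:q(u)\le1\}\subseteq T:=\{u:p(u)\le1\}.$$

The set $T$ is compact and symmetric, and has nonempty interior. Also $\Lambda|u||v|\le\kappa$ for $u,v\in T$. Let $B$ maximize $|\det B|$ among square matrices with columns in $T$; these columns form a barycentric spanner [2]. By Cramer's rule,

$$|B^{-1}u|_\infty\le1\quad\text{for all }u\in T. \tag{2.8}$$

A *witness* is a triple $(z,v,h)$ with $z\in\mathbb R^n$, $v\in T$ and $h>0$. Its *strength* is

$$\theta:=|\langle\nabla\varphi(z+hv)-\nabla\varphi(z),v\rangle|/h\le\kappa.$$

A large Taylor remainder yields a strong witness.

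**Lemma 2.2.** Suppose that A1 holds, that $v\in T$ and $h\ne0$, and that

$$|\varphi(z+hv)-\varphi(z)-h\langle\nabla\varphi(z),v\rangle|>\Theta h^2.$$

Then a witness of strength at least $\Theta-1$ can be found in $O(\mu)$ evaluations.

**Proof.** Since $T$ is symmetric, we may take $h>0$. Let

$$\psi(t):=[\varphi(z+thv)-\varphi(z)-th\langle\nabla\varphi(z),v\rangle]/h^2.$$

Then $\psi'$ is $\kappa$-Lipschitz and $|\psi(1)-\psi(0)|>\Theta$. Bisect $[0,1]$ a total of $\lceil\log_2\kappa\rceil$ times, always keeping a half on which the increment of $\psi$ is largest in absolute value. The final interval has length at most $1/\kappa$, and the mean slope of $\psi$ on it exceeds $\Theta$ in absolute value. Its right endpoint $t\in(0,1]$ therefore has $|\psi'(t)|\ge\Theta-1$. The witness $(z,v,th)$ has strength $|\psi'(t)|/t$. □

Given a witness $(z,v,h)$ of strength $\theta\ge24n$, we normalize by setting

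$$F(w):=\pm\frac{\varphi(z+hBw)}{\theta h^2}\quad\text{and}\quad d:=B^{-1}v.$$

For the appropriate sign, and for all $w$, $w'$, $t$ and $i$, the definitions give

$$\langle\nabla F(d)-\nabla F(0),d\rangle=1, \tag{2.9}$$

$$|\langle\nabla F(w+tu)-\nabla F(w),u\rangle|\le|t|/\theta\quad\text{for }u\in B^{-1}S, \tag{2.10}$$

$$|\partial_iF(w)-\partial_iF(w')|\le\kappa|w-w'|_1. \tag{2.11}$$

Let $H:=4n\kappa$ and $M:=16\mu$, and define

$$a_{ij}(w,t):=\frac{\partial_iF(w+te_j)-\partial_iF(w)}{t},\qquad A^0_{ij}:=a_{ij}(0,H),$$

$$R(w):=\nabla F(w)-\nabla F(0)-A^0w.$$

The next lemma is the central step. It shows that $R$ may be treated as if its Lipschitz constant were $M$, which is logarithmic in $\kappa$, because any evidence to the contrary doubles the strength of the witness. The telescoping over scales resembles the classical proof of Marchaud's inequality. Restarting from a larger directional derivative is in the spirit of Preiss [18].

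**Lemma 2.3.** Suppose that A1 holds, and that $w,w'\in[-2,2]^n$ satisfy

$$|R(w)-R(w')|_\infty>M|w-w'|_1+\frac1{32n}. \tag{2.12}$$

Then a witness of strength at least $2\theta$ can be found in $O(n+\mu)$ evaluations.

**Proof.** Call a coordinate step from a point $\hat w$ to $\hat w+te_i$ *excessive* if

$$|F(\hat w+te_i)-F(\hat w)-t\,\partial_iF(\hat w)|>3t^2.$$

Since $Be_i\in T$, Lemma 2.2 with $\Theta=3\theta$ turns such a step into a witness of strength at least $2\theta$. It therefore suffices to find an excessive step.

Move from $w$ to $w'$ one coordinate at a time. By (2.12), one of these $n$ moves, say from $\bar w$ to $\bar w+te_j$, changes some component $R_i$ by more than $M|t|+1/(32n^2)$. The size of this change is $|t|\,|a_{ij}(\bar w,t)-A^0_{ij}|$, which is at most $2\kappa|t|$ by (2.11). Hence

$$|a_{ij}(\bar w,t)-A^0_{ij}|>16\mu\quad\text{and}\quad \frac1{64n^2\kappa}<|t|\le4. \tag{2.13}$$

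For nonzero $t',t''$, consider the mixed difference

$$F(\bar w+t'e_j+t''e_i)-F(\bar w+t'e_j)-F(\bar w+t''e_i)+F(\bar w).$$

Suppose that neither of the two steps $t''e_i$, and neither of the two steps $t'e_j$, along the sides of this rectangle is excessive. (The case $i=j$ is allowed.) The mixed difference is then within $6t''^2$ of $t't''a_{ij}(\bar w,t')$, and within $6t'^2$ of $t't''a_{ji}(\bar w,t'')$. Consequently, if $\frac12\le|t''/t'|\le2$,

$$|a_{ij}(\bar w,t')-a_{ji}(\bar w,t'')|\le6\big(|t''/t'|+|t'/t''|\big)\le15. \tag{2.14}$$

Now let $t_0=t$ and $t_l=|t|(H/|t|)^{l/\mu}$ for $1\le l\le\mu$. By (2.13), $1\le H/|t|\le256n^3\kappa^2\le2^\mu$, and so $1\le|t_{l+1}/t_l|\le2$. Since $\mu$ is even, the sequence

$$a_{ij}(\bar w,t_0),\ a_{ji}(\bar w,t_1),\ a_{ij}(\bar w,t_2),\ \dots$$

ends with $a_{ij}(\bar w,H)$. Inspect the $\mu$ rectangles associated with its consecutive terms. If none had an excessive side, (2.14) would give $|a_{ij}(\bar w,t)-a_{ij}(\bar w,H)|\le15\mu$. But (2.11) gives

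$$|a_{ij}(\bar w,H)-A^0_{ij}|\le2\kappa|\bar w|_1/H\le1,$$

and these two bounds together contradict (2.13). □

We can now estimate an average Jacobian of $R$ by Gaussian smoothing, as in [17]. Set

$$\delta:=\frac1{32n^2M^2},\quad G:=2nM,\quad \Gamma:=\frac{n^2G}{\delta}=64n^5M^3,\quad \alpha:=\frac1{(192n\Gamma)^2}.$$

Let $\tilde R$ be obtained by truncating each component of $R$ to $[-G,G]$. A *sample* is a pair $(t,\xi)$, where $t$ is uniform on $[0,1]$ and $\xi$ is an independent standard normal vector in $\mathbb R^n$. It is *tame* if $|\xi|_\infty\le M$. It is *regular* if

$$\begin{aligned}&|R(\delta\xi)|_\infty\le\tfrac1{16n}, &&|R(d+\delta\xi)-R(d)|_\infty\le\tfrac1{16n},\\ &|R(td+\delta\xi)|_\infty\le G, &&|R(d)|_\infty\le G-1.\end{aligned} \tag{2.15}$$

For a tame sample, all these points lie in $[-2,2]^n$ and $M\delta|\xi|_1\le1/(32n)$. Recall also that $R(0)=0$ and $|d|_1\le n$. Thus if a tame sample is not regular, one of the pairs $(0,\delta\xi)$, $(d,d+\delta\xi)$, $(0,td+\delta\xi)$ and $(0,d)$ satisfies (2.12).

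**Algorithm 2.1: The curvature probe.**

A valid form $Q$, a witness of strength at least $24n$ and $\pi\in(0,1)$ are given. Compute $B$ and set $K=\lceil(2/\alpha)\ln(2n^2\mu/\pi)\rceil$.

1. Define $F$, $d$, $A^0$ and $R$ from the current witness.
2. Draw $K$ new independent samples $(t_k,\xi_k)$. If one is tame but not regular, replace the witness by that from Lemma 2.3 and return to Step 1.
3. Return the symmetric part $A$ of $6n\,B^{-T}\hat AB^{-1}$, where
$$\hat A=A^0+\frac1{K\delta}\sum_{k=1}^K\tilde R(t_kd+\delta\xi_k)\,\xi_k^T.$$

**Theorem 2.4.** Suppose that A1 holds. Then Algorithm 2.1 uses $O(n^{12}\mu^7\log(n\mu/\pi))$ evaluations, and returns a cut for $Q$ with probability at least $1-\pi$.

**Proof.** The strength at least doubles at each return to Step 1 and cannot exceed $\kappa$, so there are at most $\mu$ rounds. Each takes $O(K+n+\mu)$ evaluations, and $1/\alpha=O(n^{12}\mu^6)$. This proves the first claim.

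By homogeneity of $q$, and since $p(v)\le1$, the matrix $A$ satisfies (2.6) provided that

$$\langle d,\hat Ad\rangle\ge\frac12\quad\text{and}\quad|\langle u,\hat Au\rangle|\le\frac1{6n}\ \text{ for all }u\in B^{-1}S. \tag{2.16}$$

Condition on the past at the start of a round. It suffices to show that this round returns a matrix violating (2.16) with probability at most $2n^2e^{-\alpha K/2}\le\pi/\mu$.

Since $M\ge128+64\log_2n$, we have

$$\ln(4n/\alpha)\le21+13\ln n+6\ln M\le3M\le M^2/2.$$

A sample therefore fails to be tame with probability at most $2ne^{-M^2/2}\le\alpha/2$. If a sample is irregular with probability greater than $\alpha$, the round reaches Step 3 with probability at most $e^{-\alpha K/2}$, and we are done. So suppose that a sample is irregular with probability at most $\alpha$, and let

$$A^1:=\delta^{-1}\,\mathbb E[\tilde R(td+\delta\xi)\,\xi^T]\quad\text{and}\quad\bar A:=A^0+A^1.$$

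*The direction $d$.* Since $\tilde R$ is bounded, $\Psi(w):=\mathbb E\,\tilde R(w+\delta\xi)$ is smooth, with Jacobian $\delta^{-1}\mathbb E[\tilde R(w+\delta\xi)\xi^T]$. Integrating along $[0,d]$ gives $A^1d=\Psi(d)-\Psi(0)$. Regular samples exist, so $|R(d)|_\infty\le G-1$. Hence

$$|\tilde R(d+\delta\xi)-\tilde R(\delta\xi)-R(d)|_\infty$$

is always at most $3G$. On regular samples no truncation occurs, and it is at most $1/(8n)$. Thus $|A^1d-R(d)|_\infty\le1/(8n)+3G\alpha$. By (2.9), $\langle d,A^0d+R(d)\rangle=1$, and so

$$\langle d,\bar Ad\rangle\ge1-\tfrac18-3nG\alpha\ge\tfrac34. \tag{2.17}$$

*Directions of small curvature.* Let $0\ne u\in B^{-1}S$, so that $|u|_\infty\le1$ by (2.8). Put

$$a:=\langle u,A^0u\rangle,\qquad\zeta:=\langle\xi,u\rangle/|u|,\qquad\xi':=\xi-2\zeta u/|u|.$$

The reflected sample $(t,\xi')$ has the same law as $(t,\xi)$. Let $V=\langle u,\tilde R(td+\delta\xi)\rangle$, and define $V'$ in the same way from $\xi'$. Then

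$$\langle u,A^1u\rangle=\frac{|u|}{\delta}\,\mathbb E[V\zeta]=\mathbb E[Y],\quad\text{where}\quad Y:=\frac{|u|}{2\delta}(V-V')\zeta.$$

As $|V|,|V'|\le nG$, we have $|Y|\le\Gamma|\zeta|$ and $|\langle u,A^1u\rangle|\le\Gamma$.

Let $\mathcal B$ be the event that at least one of the two samples is irregular, so that $\mathbb P(\mathcal B)\le2\alpha$. Outside $\mathcal B$ there is no truncation, and the two points differ by $(2\delta\zeta/|u|)u$. Hence (2.10) gives $|Y+a\zeta^2|\le\zeta^2/\theta$ outside $\mathcal B$. By the Cauchy–Schwarz inequality,

$$\gamma:=\mathbb E[\zeta^21_{\mathcal B}]\le\sqrt{6\alpha}\le\tfrac12\quad\text{and}\quad \mathbb E[|Y|1_{\mathcal B}]\le\Gamma\sqrt{2\alpha}.$$

It follows that $|\langle u,A^1u\rangle+(1-\gamma)a|\le1/\theta+\Gamma\sqrt{2\alpha}$. Subtracting $\gamma\langle u,A^1u\rangle$ inside the absolute value and dividing by $1-\gamma$, we obtain

$$|\langle u,\bar Au\rangle|\le2\Big(\frac1\theta+4\Gamma\sqrt\alpha\Big)\le\frac1{8n}. \tag{2.18}$$

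*The sampling error.* Each entry of $\hat A-A^0$ is the mean of $K$ independent copies of a variable $X$ with $|X|\le(G/\delta)|Z|$, where $Z$ is standard normal. Symmetrization gives, for all real $\rho$,

$$\mathbb E\,e^{\rho(X-\mathbb EX)}\le\mathbb E\cosh(2\rho X)\le e^{2\rho^2G^2/\delta^2}.$$

By Chernoff's bound, some entry of $\hat A-\bar A$ exceeds $1/(24n^3)$ in absolute value with probability at most

$$2n^2\exp\Big(-\frac{K\delta^2}{8G^2(24n^3)^2}\Big)=2n^2e^{-8\alpha K}.$$

Otherwise $|\langle u,(\hat A-\bar A)u\rangle|\le1/(24n)$ for all $u$ with $|u|_\infty\le1$, and (2.16) follows from (2.17) and (2.18). □

### 2.3 A short-step algorithm with learned curvature

We first treat the problem

$$\text{minimize } f(x)\ \text{ such that }\ c(x)\ge0, \tag{2.19}$$

and return to equality constraints in Corollary 2.9. The two phases and the decreasing targets follow [7, 8]. The inner approximations of the feasible set follow the moving balls method [1], with learned estimates in place of squared norms. Each function $c_i$ has its own form $Q_i$, with associated estimate $p_i$.

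**Algorithm 2.2: The short-step algorithm with learned curvature.**

Let $x_0$, $\eta>0$, $\pi\in(0,1)$ and an integer $N_1\ge1$ be given, together with a vector $r\ge0$ such that $c(x_0)+r\ge0$. Set $x=x_0$, $t=1$ and $P=(m+1)n^2\mu$. Let $Q_0,\dots,Q_m$ equal the initial form.

1. **Step computation.** If $x$ is infeasible (Phase 1), seek $s$ such that
$$c_i(x)+\langle\nabla c_i(x),s\rangle-25n\,p_i(s)\ge-(t-1/N_1)\,r_i\quad(1\le i\le m). \tag{2.20}$$
If $x$ is feasible (Phase 2), seek $s$ such that
$$\begin{aligned}\langle g(x),s\rangle+25n\,p_0(s)&\le-\eta,\\ c_i(x)+\langle\nabla c_i(x),s\rangle-25n\,p_i(s)&\ge0\quad(1\le i\le m).\end{aligned} \tag{2.21}$$
If there is no such $s$, return $x$.

2. **Acceptance.** If
$$|c_i(x+s)-c_i(x)-\langle\nabla c_i(x),s\rangle|\le25n\,p_i(s)\quad(0\le i\le m), \tag{2.22}$$
the iteration is *successful*. Replace $x$ by $x+s$, decrease $t$ by $1/N_1$ if this was a Phase 1 step, and go to Step 1.

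3. **Learning.** Otherwise choose an $i$ for which (2.22) fails. Apply Lemma 2.2 to $\varphi=c_i$ with $z=x$, $h=p_i(s)^{1/2}$, $v=s/h$ and $\Theta=25n$. Run Algorithm 2.1 from the resulting witness, with failure probability $\pi/P$. Update $Q_i$ by (2.7) and go to Step 1.

Finding $s$, like finding $B$, is a nonconvex semialgebraic problem that needs no evaluations. We suppose that both are solved exactly, with choices made by fixed measurable rules.

We need one more assumption.

**A2.** $f_{\rm low}\le f(x)\le f_{\rm up}$ for all feasible $x$.

The cost of learning will be proportional to

$$W:=(m+1)\,n^{14}\mu^8\log\big((m+1)n\mu/\pi\big).$$

We first count the evaluations.

**Lemma 2.5.** Suppose that A1 holds. With probability at least $1-\pi$, all the forms in Algorithm 2.2 remain valid, and the unsuccessful iterations use $O(W)$ evaluations in total.

**Proof.** The witness in Step 3 has strength at least $25n-1\ge24n$. If all earlier probes returned cuts, the forms are valid by Lemma 2.1. By Theorem 2.4, the next probe then fails to return a cut with conditional probability at most $\pi/P$. So, with probability at least $1-\pi$, there is no failure among the first $P$ probes. Lemma 2.1 then shows that fewer than $P$ probes are ever made. Multiplying $P$ by the cost in Theorem 2.4 gives $O(W)$. □

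**Lemma 2.6.** Suppose that A1 and A2 hold. Then $c(x)+tr\ge0$ and $t>0$ at every Phase 1 iteration, and Phase 2 is never left once entered. There are at most $N_1+(f_{\rm up}-f_{\rm low})/\eta$ successful iterations.

**Proof.** The inequality $c(x)+tr\ge0$ holds initially, and (2.20) and (2.22) preserve it. It makes $x$ feasible if $t=0$, so Phase 1 has at most $N_1$ successful iterations. In Phase 2, (2.21) and (2.22) give $c(x+s)\ge0$ and $f(x+s)\le f(x)-\eta$. The bound now follows from A2. □

Our last lemma is a standard theorem of the alternative. It supplies multipliers at termination, and so plays the part of [8, Thm. 2.1].

**Lemma 2.7.** Let $a_i\in\mathbb R$, $g_i\in\mathbb R^n$ and $\gamma_i>0$ be given for finitely many $i$. Suppose that no $s$ satisfies $a_i+\langle g_i,s\rangle+\gamma_i\|s\|^2\le0$ for all $i$. Then there are weights $w_i\ge0$, summing to one, such that

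$$\Big\|\sum_iw_ig_i\Big\|_{\rm D}^2<4\Big(\sum_iw_i\gamma_i\Big)\Big(\sum_iw_ia_i\Big).$$

**Proof.** The maximum of these convex functions of $s$ is continuous, coercive and positive, so its minimum is positive. By the minimax theorem, some convex combination of them also has a positive minimum. That minimum equals $\sum_iw_ia_i-\|\sum_iw_ig_i\|_{\rm D}^2/(4\sum_iw_i\gamma_i)$. □

### 2.4 Complexity results

We can now state the main upper bound.

**Theorem 2.8.** Suppose that A1 and A2 hold for (2.19). With probability at least $1-\pi$, Algorithm 2.2 stops after at most

$$N_1+\frac{f_{\rm up}-f_{\rm low}}{\eta}+O(W)$$

evaluations, where the implied constant is absolute, at a point $x$ for which one of the following holds.

(i) The point $x$ is feasible, and for every admissible scaling there is a vector $y\le0$ such that

$$\|g(x)+J^T(x)y\|_{\rm D}^2\le100\,n\,\eta\Big(L_0+\sum_{i=1}^m|y_i|L_i\Big)\quad\text{and}\quad\sum_{i=1}^m|y_i|\,c_i(x)\le\eta.$$

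(ii) The point $x$ is infeasible, $c(x)+tr\ge0$ for the final $t\in(0,1]$, and for every admissible scaling there is a vector $z\le0$ such that $\sum_i|z_i|r_i=1$,

$$\|J^T(x)z\|_{\rm D}^2\le\frac{100\,n}{N_1}\sum_{i=1}^m|z_i|L_i\quad\text{and}\quad\sum_{i=1}^m|z_i|\,(c_i(x)+tr_i)\le\frac1{N_1}.$$

**Proof.** We work on the event of Lemma 2.5, which does not refer to any scaling. The evaluation bound follows from Lemmas 2.5 and 2.6. Now take any admissible scaling. Validity and (2.5) give $p_i(s)\le L_i\|s\|^2$. The final system in Step 1 therefore remains unsolvable when each $p_i(s)$ is replaced by $L_i\|s\|^2$. We apply Lemma 2.7 with $\gamma_i=25nL_i$, and with $g_i=-\nabla c_i(x)$ for $i\ge1$.

In Phase 2, take $a_0=\eta$, $g_0=g(x)$ and $a_i=-c_i(x)\le0$ for $i\ge1$. Lemma 2.7 implies that $\sum_iw_ia_i>0$, which forces $w_0>0$. With $y_i=-w_i/w_0$, its inequality becomes

$$\|g(x)+J^T(x)y\|_{\rm D}^2<100\,n\Big(L_0+\sum_{i=1}^m|y_i|L_i\Big)\Big(\eta-\sum_{i=1}^m|y_i|c_i(x)\Big).$$

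This gives (i).

In Phase 1, take $a_i=r_i/N_1-(c_i(x)+tr_i)$ for $1\le i\le m$. Since $c(x)+tr\ge0$, the inequality $\sum_iw_ia_i>0$ forces $\langle w,r\rangle>0$. With $z=-w/\langle w,r\rangle$, we obtain

$$\|J^T(x)z\|_{\rm D}^2<100\,n\Big(\sum_{i=1}^m|z_i|L_i\Big)\Big(\frac1{N_1}-\sum_{i=1}^m|z_i|(c_i(x)+tr_i)\Big).$$

This gives (ii). □

The point $x$ is the same for all scalings. The multipliers may differ, but they are computed from the data at $x$ without further evaluations. Alternative (ii) is an approximate KKT condition for minimizing $t$ subject to $c(x)+tr\ge0$. The residual allowed in (i) grows like the square root of the multipliers, as in the test of Hinder and Ye [11].

Multiplying a constraint by a positive factor multiplies its $L_i$ by that factor and divides its multiplier by it. Thus (i) does not depend on the units of the constraints, and neither does (ii) when $r=-c^-(x_0)$. Those units affect the evaluation bound only through $\log\kappa$.

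For the general problem, we obtain the counterpart of [8, Thm. 2.9].

**Corollary 2.9.** Let $\epsilon_p,\epsilon_d,L>0$, $\epsilon_c\ge\epsilon_p$ and $\pi\in(0,1)$ be given. Suppose that A1 holds for (2.1), and that $f_{\rm low}\le f(x)\le f_{\rm up}$ whenever $|c^-(x)|_\infty\le\epsilon_p$. Then there is a randomized algorithm that, with probability at least $1-\pi$, uses at most

$$\big(|c^-(x_0)|_\infty+f_{\rm up}-f_{\rm low}\big)\max\Big\{\frac2{\epsilon_p},\frac{400\,nL}{\epsilon_d^2}\Big\}+O(W)$$

evaluations and returns a point $x$ with the following property. For every norm that is admissible with $L_0=\dots=L_m=L$, the point $x$ satisfies (2.2) for some $y$ or (2.3) for some $z$.

**Proof.** Let $\hat c\ge0$ consist of the constraints $\epsilon_p+c_i\ge0$ for all $i\ge1$, and $\epsilon_p-c_i\ge0$ for $i\in E$. Apply Algorithm 2.2 with these constraints and

$$\eta=\min\Big\{\frac{\epsilon_p}2,\frac{\epsilon_d^2}{400nL}\Big\},\quad N_1=\max\Big\{1,\Big\lceil\frac{|c^-(x_0)|_\infty}{\eta}\Big\rceil\Big\},\quad r_j=N_1\eta\ \text{ for all }j.$$

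Theorem 2.8 gives the evaluation bound.

Given multipliers $\hat y\le0$ for $\hat c$, let $y_i$ be the multiplier of $\epsilon_p+c_i$, less that of $\epsilon_p-c_i$ when $i\in E$. Then $y_I\le0$, $|y|_1\le|\hat y|_1$ and $\hat J^T\hat y=J^Ty$, where $\hat J$ is the Jacobian of $\hat c$. Moreover,

$$\sum_j|\hat y_j|\hat c_j=\epsilon_p|\hat y|_1-\langle c,y\rangle\quad\text{and}\quad\langle c,y\rangle\le|y|_1|c^-|_\infty. \tag{2.23}$$

In case (i), $|c^-(x)|_\infty\le\epsilon_p$. Let $\hat y$ be the multiplier given there. From (2.23) we obtain $-\eta\le\langle c(x),y\rangle\le\epsilon_p|y|_1$ and $|\hat y|_1\le|y|_1+\frac12$. Hence

$$\|g(x)+J^T(x)y\|_{\rm D}^2\le100\,n\eta L\big(\tfrac32+|y|_1\big)\le\epsilon_d^2(1+|y|_1),$$

and (2.2) holds.

In case (ii), $\epsilon_p<|c^-(x)|_\infty\le\rho:=\epsilon_p+tN_1\eta$. Let $\hat y$ be $N_1\eta$ times the multiplier given there, so that $|\hat y|_1=1$. Then

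$$\|J^T(x)y\|_{\rm D}^2\le100\,nL\eta\le\epsilon_d^2/4\quad\text{and}\quad\langle c(x),y\rangle\ge\rho-\eta\ge\rho/2.$$

By (2.23), $\frac12\le|y|_1\le1$. Thus $z=y/|y|_1$ satisfies (2.3). □

### 2.5 Deterministic methods

We finally show that the random sampling cannot be dispensed with, even if the test is required in just one unknown norm. A *deterministic method* generates points $x_1=0,x_2,\dots$, each determined by the values and the derivatives of all orders of $f$ and $c$ at the earlier points. It may know $\lambda$, $\Lambda$ and the tolerances. The point that it returns is counted as one of the $x_j$.

We use two published results. The first is due to Hollender and Zampetakis [12, Thm. 3.2]. A deterministic algorithm needs $\Omega(1/\epsilon)$ values and gradients to find a point with $|\nabla\varphi|\le\epsilon$, over functions $\varphi:\mathbb R^2\to[-1,1]$ with 1-Lipschitz gradient. An algorithm can always return its query of smallest gradient. After division of $\varphi$ by four, their theorem therefore has the following form.

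**(HZ)** There is a constant $\gamma_0\in(0,1]$ with this property. For every $N\ge1$, and every deterministic rule that chooses points of $\mathbb R^2$ from earlier values and gradients, there is a function $\varphi:\mathbb R^2\to[-\frac14,\frac14]$ with $\frac14$-Lipschitz gradient such that $|\nabla\varphi|\ge\gamma_0/N$ at the first $N$ points.

The second is the extension theorem of Wells [19]; see also [3, Thm. 3.4].

**(W)** Let $\|\cdot\|$ be an inner-product norm. Suppose that values $\psi(w)$ and gradients $\nabla\psi(w)$ are prescribed on a set, and that every two of its points satisfy

$$\psi(w')-\psi(w)-\tfrac12\langle\nabla\psi(w)+\nabla\psi(w'),w'-w\rangle\le\tfrac14\|w'-w\|^2-\tfrac14\|\nabla\psi(w')-\nabla\psi(w)\|_{\rm D}^2. \tag{2.24}$$

Then the data extend to a function on the whole space whose gradient is 1-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_{\rm D}$.

**Theorem 2.10.** There is an absolute constant $C$ such that the following holds. For all integers $n\ge8$ and $1\le N\le2^{n/8}$, there are $\lambda$ and $\Lambda$ with $\kappa\le Cn^2N^8$ such that, for every deterministic method, there exist a problem (2.1) with a single equality constraint and an inner-product norm for which

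(a) $f$ and $c$ are $C^\infty$ and satisfy A1, and the norm is admissible with $L_0=L_1=1$;

(b) $|f|\le1$ and $\|\nabla c\|_{\rm D}\ge1$ everywhere, and the starting point is feasible;

(c) if $\epsilon_p\le\frac12$ and $\epsilon_d<\frac15$, none of $x_1,\dots,x_N$ satisfies (2.2) or (2.3), whatever the multiplier and the value of $\epsilon_c$.

**Proof.** Put $\omega=2N^2\sqrt n/\gamma_0$, $\lambda=\omega^{-2}$ and $\Lambda=4\omega^2$. Then $\kappa=4\omega^4$ has the stated size. Write $x=(w,\tau)\in\mathbb R^{n-1}\times\mathbb R$, and let $f(x)=\sin\tau$.

*The answers.* Regard a function $\varphi$ on $\mathbb R^2$ as a function of the first two coordinates of $w$. Answer each query with the true derivatives of $f$. For the constraint, report the value and gradient of $\tau+\varphi(w)-\varphi(0)$, and report that all higher derivatives vanish. The method then defines a rule of the kind in (HZ). Let $\varphi$ be the function provided there. It yields points $x_j=(w_j,\tau_j)$ with

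$$|g_j|\ge\gamma_0/N,\quad\text{where } g_j:=\nabla\varphi(w_j),\quad 1\le j\le N.$$

*The norm.* We claim that some unit vector $u\in\mathbb R^{n-1}$ satisfies

$$|\langle u,w_i-w_j\rangle|\le\frac{\sqrt3}2|w_i-w_j|\quad\text{and}\quad|\langle u,g_j\rangle|\ge\frac{|g_j|}{2N\sqrt n}\quad\text{for all }i,j. \tag{2.25}$$

Let $u$ be uniform on the sphere and let $v$ be a fixed unit vector. The bound on spherical caps [4, Lem. 2.2] gives $\mathbb P(|\langle u,v\rangle|>\sqrt3/2)\le2e^{-3(n-1)/8}$. Also, the density of $\langle u,v\rangle$ is at most $\sqrt n/2$. So (2.25) fails with probability at most $2^{n/4}e^{-3(n-1)/8}+\frac12<1$, which proves the claim. Define

$$\|w\|^2:=\omega^{-2}\langle u,w\rangle^2+4\omega^2\,|w-\langle u,w\rangle u|^2.$$

Then $\omega^{-1}|w|\le\|w\|\le2\omega|w|$ and $\omega|\langle u,w\rangle|\le\|w\|_{\rm D}\le\omega|w|$ for all $w$. By (2.25),

$$\|w_i-w_j\|\ge\omega|w_i-w_j|\quad\text{and}\quad\|g_j\|_{\rm D}\ge1. \tag{2.26}$$

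*The constraint.* Consider (2.24) for the data $(\varphi(w_j),g_j)$ at two distinct points $w_i$ and $w_j$. Since $\nabla\varphi$ is $\frac14$-Lipschitz, the left side is at most $\frac18|w_i-w_j|^2$. By (2.26), the right side is at least $\frac{15}{64}\omega^2|w_i-w_j|^2$. The inequality is therefore strict.

Around each distinct $w_j$, prescribe the affine function $\varphi(w_j)+\langle g_j,w-w_j\rangle$ on a small ball. Within one ball, (2.24) holds trivially. Between different balls it holds by continuity, if the balls are small enough. Extend these data by (W), and convolve the extension with an even $C^\infty$ probability density of sufficiently small support. The resulting function $\psi$ is $C^\infty$, and its gradient is 1-Lipschitz in $\|\cdot\|$. It still equals the prescribed affine function near each $w_j$.

Now set

$$c(x)=\tau+\psi(w)-\psi(0)\quad\text{and}\quad\|x\|^2=\|w\|^2+\tau^2.$$

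All the answers given above are correct for this problem, so the method generates the same points on it. Properties (a) and (b) follow from the bounds on $\|w\|$ and from $\partial c/\partial\tau=1$.

*The tests.* Property (b) rules out (2.3). Suppose that $|c(x_j)|\le\frac12$. Since $|\psi(w_j)-\psi(0)|\le\frac12$, we have $|\tau_j|\le1$, and so $\cos\tau_j>\frac12$. For every real $y$, (2.26) gives

$$\|g(x_j)+y\nabla c(x_j)\|_{\rm D}\ge\max\{|\cos\tau_j+y|,\ |y|\}\ge\tfrac25\big(\tfrac12-|y|\big)+\tfrac35|y|=\tfrac15(1+|y|).$$

Hence (2.2) also fails. □

Take $N=\lfloor2^{n/8}\rfloor$ and $\epsilon_p=\epsilon_d=\epsilon_c=\frac16$. Then $\mu=O(n)$. Corollary 2.9 solves every problem satisfying (a) and (b), with probability $0.99$, in a number of evaluations polynomial in $n$. Every deterministic method needs at least $\lfloor2^{n/8}\rfloor$ evaluations on one of these problems.

## 3 Conclusion

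For problems with globally Lipschitz gradients and an objective bounded near the feasible set, the $\epsilon^{-2}$ bound of [8] can be attained in all admissible norms at a single point. The price is a factor $n$ and an additive term that is polynomial in the dimensions and in the logarithm of the distortion. No deterministic method has such a guarantee, including those that use exact second or higher derivatives.

These are statements about evaluations, and Algorithm 2.2 is not intended for practical use. Its subproblems are nonconvex, and the exponents in $W$ are crude. Its probes may also lie far from the feasible set, which is why A1 asks more of $f$ than [8] does. We do not know whether the factor $n$ is optimal, or whether the same guarantee can be achieved in polynomial arithmetic time. Finally, the proof of Theorem 2.10 uses a constraint whose gradient may be large in the hidden norm. It does not settle the deterministic complexity of the corresponding unconstrained problem with a bounded objective.
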